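\documentclass[onecolumn,amsmath,amssymb,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The generalised Landauer principle with a large finite reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maroney's generalisation of Landauer's principle gives the least mean work for a logical
transformation of information, and reaches it with an ideal heat bath. We find the leading excess
over this value when the apparatus is fixed and finite dimensional, the reservoir is large but
finite, and the error tends to zero at a suitable rate. Each transformation has an order $r$,
determined by moments of the surprisal on the connected components of its transition table. For
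finite $r$, the least excess is asymptotically proportional to $(\ln d)^{-2r}$ for reservoirs with
at most $d$ levels, and to $n^{-r}$ for reservoirs of $n$ non-interacting qubits. Matching upper
and lower bounds determine both coefficients, the first through a one-dimensional variational
problem. Every finite order occurs. The excess depends on the logical operation itself, and not
only on the initial and final ensembles. For the reset of an unbiased two-level bit we also find
the leading trade-off between heat, reservoir size and small error, which involves the iterated
logarithm.
\end{abstract}
\maketitle

\section{Introduction}

Landauer's principle \cite{Lan61} was extended by Maroney \cite{Mar09} to all classical logical
operations, deterministic or not, acting on logical states of arbitrary energy and entropy. The
mean work obeys
\begin{equation}\label{eq:glp}
\mean{\Delta W}\geq\mean{\Delta E}-T\Delta S,
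\end{equation}
and a quasistatic process with an ideal heat bath approaches equality. A finite reservoir generally
requires some excess work, which we write as $k_BT\,\Sigma$.

Reeb and Wolf \cite{RW14} showed that a reservoir of dimension $d$ forces
\begin{equation}\label{eq:rw}
\Sigma\geq\frac{2(\Delta S/k_B)^2}{\ln^2(d-1)+4}\qquad\text{when }\Delta S\leq0 .
\end{equation}
For the reset of one unbiased bit with $n$ reservoir qubits, this is about $2/n^2$. Lipka-Bartosik
and Perarnau-Llobet \cite{LP24} found an interacting reservoir that achieves about $2\pi^2/n^2$.
For non-interacting qubits they proved the lower bound $1/(3n)$, against a best known protocol with
$\pi^2/(8n)$ \cite{Tar24}. These results leave a gap even for this one operation. The bound
(\ref{eq:rw}) also vanishes when $\Delta S=0$, and it takes no account of which input must go to
which output.

We determine the leading excess for a general logical transformation. In Section \ref{s:logic} we
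attach to the transformation an explicit sequence of numbers $V_1,V_2,\ldots\geq0$. Its
\emph{order} is the first $r$ with $V_r>0$. The result is the following.

\medskip\noindent\textbf{Finite reservoir Landauer principle}
\begin{quote}
Fix a logical transformation of finite order $r$ on a finite dimensional apparatus. Minimise the
excess over reservoir Hamiltonians and over joint unitary evolutions. As the reservoir grows,
\begin{align}
\Sigma_{\min}&\sim\frac{J_rV_r}{2(\ln d)^{2r}}
 &&\text{for reservoirs with at most $d$ levels,}\label{eq:main1}\\
\Sigma_{\min}&\sim\frac{r!\,V_r}{2(v_*n)^{r}}
 &&\text{for reservoirs of $n$ non-interacting qubits.}\label{eq:main2}
\end{align}
In (\ref{eq:main1}) the permitted error satisfies $0<\eps\leq(\ln d)^{-2r-1}$ and
$\log^*(1/\eps)=o(\ln d)$. In (\ref{eq:main2}) it is $n^{-K}$, for any fixed $K>r$.
\end{quote}
Here $\log^*y$ is the number of times $\ln$ must be applied to bring $y$ to $1$ or below, so that
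$\eps=1/d$, for example, is allowed. The two universal constants are
\begin{equation}\label{eq:constants}
J_r=\sup_{G\in C_c^\infty(\mathbb R)}\ \min_{0\leq u\leq1}\left[2G^{(r)}(u)-G(u)^2\right],
\qquad
v_*=\max_{\xi\geq0}\frac{\xi^2e^\xi}{(1+e^\xi)^2}\approx0.4392 .
\end{equation}
The first is positive and finite, with $J_1=4\pi^2$. The second is the largest heat capacity of a
qubit, reached at a gap $\xi_*\approx2.40$ in units of $k_BT$.

We first define the transformations and their order. We then construct processes that realise the
prescribed transition probabilities at the costs (\ref{eq:main1}) and (\ref{eq:main2}), and prove
that no unitary process does better. The theorems are collected in Section \ref{s:principle}.
Section \ref{s:cases} treats special cases, including resets with errors too small to be covered by
(\ref{eq:main1}).

\section{Logical states and operations}\label{s:logic}

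From now on $k_B=T=1$.

\subsection{Logical transformation of information}

We use the description of \cite{Mar09}, with an apparatus of finite dimension $m$. The input
logical states $\alpha$ are represented by density matrices $\rho_\alpha$ with mutually orthogonal
supports, and occur with probabilities $P(\alpha)>0$. The output logical states $\beta$ are
represented in the same way by $\rho_\beta$. The operation is a stochastic matrix
$P(\beta|\alpha)$. We keep only outputs with $P(\beta)=\sum_\alpha P(\beta|\alpha)P(\alpha)>0$.
Together these data form the \emph{transformation}. We write
\[
\rho_I=\sum_\alpha P(\alpha)\rho_\alpha,\qquad\rho_F=\sum_\beta P(\beta)\rho_\beta,\qquad
\Delta S=S(\rho_F)-S(\rho_I),
\]
where $S$ is the von Neumann entropy. The \emph{target} of the input $\alpha$ is the state
$\sum_\beta P(\beta|\alpha)\rho_\beta$.

\subsection{Islands and order}

Join $\alpha$ to $\beta$ whenever $P(\beta|\alpha)>0$. Following Wolpert and Kolchinsky
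\cite{WK20}, we call the connected components $c$ of this bipartite graph \emph{islands}. The
inputs and the outputs of an island have the same total probability $P(c)$. Its initial and final
states are
\[
\rho_c=\sum_{\alpha\in c}\frac{P(\alpha)}{P(c)}\rho_\alpha,\qquad
\rho'_c=\sum_{\beta\in c}\frac{P(\beta)}{P(c)}\rho_\beta .
\]
With the surprisal moments $\mu_k(\rho)=\Tr[\rho(-\ln\rho)^k]$, define
\begin{equation}
\delta_{c,k}=\frac{\mu_k(\rho'_c)-\mu_k(\rho_c)}{k!},\qquad V_k=\sum_cP(c)\,\delta_{c,k}^2 .
\end{equation}
The entropy of mixing between islands is the same before and after the operation, so
\begin{equation}\label{eq:dS}
\Delta S=\sum_cP(c)\,\delta_{c,1},\qquad V_1\geq(\Delta S)^2 .
\end{equation}
The order is the least $r$ with $V_r>0$. A finitely supported distribution is determined by its
moments. The order is therefore infinite exactly when $\rho_c$ and $\rho'_c$ have the same spectrum
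on every island.

\section{Thermodynamics of logical operations}\label{s:thermo}

Throughout this Section we fix a transformation and an integer $r\geq1$ such that $V_k=0$ for
$1\leq k<r$. Implied constants may depend on these, and on any function or parameter declared
fixed, but not on the size of the reservoir or on the error. Bounds on derivatives of Lipschitz
functions are understood almost everywhere.

\subsection{Statistical mechanical assumptions}

\begin{enumerate}
\item The reservoir is finite dimensional, with Hamiltonian $H_R$. It starts in the canonical state
$\gamma=e^{-H_R}/\Tr e^{-H_R}$, uncorrelated with the apparatus. Every auxiliary system is counted
as part of the apparatus or of the reservoir.
\item The process is a unitary $U$ on apparatus and reservoir, produced by external driving, with
the interaction switched off at the start and at the end. It induces the channel
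$\Lambda(\rho)=\Tr_R[U(\rho\otimes\gamma)U^\dagger]$.
\item The \emph{error} of this implementation is
$\max_\alpha\|\Lambda(\rho_\alpha)-\sum_\beta P(\beta|\alpha)\rho_\beta\|_1$.
\item The mean heat is $Q=\Tr[H_R(\gamma'-\gamma)]$, where $\gamma'$ is the final reservoir state
for the input $\rho_I$. The \emph{excess} is $\Sigma=Q+\Delta S$.
\end{enumerate}
Let $\mean{\Delta E}$ be the change in the mean energy of the apparatus under the ideal
transformation. With error at most $\eps$, the mean work is
\begin{equation}\label{eq:work}
\mean{\Delta W}=\mean{\Delta E}-\Delta S+\Sigma+O(\eps).
\end{equation}
Some error must in general be allowed, because such a process cannot lower the rank of a full rank
state of the apparatus \cite{RW14}.

\subsection{Generic logical operation}\label{ss:generic}

We first build the operation on an infinite ladder of reservoir levels. The aim is to pair initial
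and final microstates of almost equal probability, using only the permitted logical transitions and
using each with the right frequency.

\subsubsection{Microstates}

Let $a$ run over eigenvectors of the $\rho_\alpha$ with eigenvalues $\lambda_a>0$, and $b$ over
eigenvectors of the $\rho_\beta$ with eigenvalues $\lambda_b>0$. Put
\[
p_a=P(\alpha)\lambda_a,\qquad q_b=P(\beta)\lambda_b,\qquad P(a,b)=p_aP(\beta|\alpha)\lambda_b .
\]
Call $(a,b)$ an \emph{edge} if $P(a,b)>0$. The components of this graph correspond to the islands.
In island $c$, let $s_a=-\ln[p_a/P(c)]$ and $s_b=-\ln[q_b/P(c)]$. These are the surprisals of
$\rho_c$ and $\rho'_c$.

\subsubsection{The ladder}

Let $F\geq\frac12$ be a function on $\mathbb R$ with $F^{(r)}$ locally Lipschitz, let $\omega$ be a
positive Lipschitz function, and let $t_*$ be large. Suppose that
\begin{equation}\label{eq:hyp}
|F^{(k)}|\leq C_0\,\omega^kF\quad(1\leq k\leq r+1),\qquad|\omega'|\leq\omega\leq\omega_0,\qquad
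F(0)\leq2,\quad F(t_*)\leq2 .
\end{equation}
Here $C_0$ is fixed, and $\omega_0$ is a sufficiently small constant, depending on $C_0$ and the
transformation. The estimates below are uniform over all such $F$, $\omega$ and $t_*$.

In particular $|F'|\leq F/2$, so $F$ and $\omega$ change by bounded factors over bounded distances.
The function $N(x)=e^xF(x)$ has $(\ln N)'=1+O(\omega)\in[\frac12,\frac32]$. Define the energies
$x_1<x_2<\cdots$ of the ladder by $N(x_i)=i$. Then $x_1=O(1)$. We write $Z_0=\int_0^{t_*}F$.

\subsubsection{The transformation of information}

The following three steps are carried out in each island $c$.

\begin{enumerate}
\item \emph{Balance the numbers of states.} Define
\begin{gather*}
X(t)=\sum_{a\in c}e^{-s_a}F(t-s_a)-\sum_{b\in c}e^{-s_b}F(t-s_b),\\
N_a(t)=e^{t-s_a}F(t-s_a),\qquad N_b(t)=e^{t-s_b}\left[F(t-s_b)+X(t)\right].
\end{gather*}
Then $\sum_aN_a=\sum_bN_b$. The moments of order below $r$ agree, so Taylor's theorem gives
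\begin{equation}\label{eq:X}
X=(-1)^{r+1}\delta_{c,r}F^{(r)}+O(\omega^{r+1}F).
\end{equation}

\item \emph{Share these numbers among the edges.} Consider the linear map that takes a real array
on the edges of the island to its row and column sums. Since the island is connected, its image
consists of all pairs of vectors with equal totals. Fix a linear right inverse that takes the pair
$\big((e^{-s_a})_a,(e^{-s_b})_b\big)$ to the array $P(a,b)/P(c)$. Applying it to
$\big((N_a(t))_a,(N_b(t))_b\big)$ gives functions
\begin{equation}\label{eq:Phi}
\Phi_{ab}(t)=e^t\sum_vC_{ab,v}F(t-s_v),\qquad\sum_b\Phi_{ab}=N_a,\qquad\sum_a\Phi_{ab}=N_b ,
\end{equation}
where $v$ runs over all vertices of the island. The coefficients do not depend on $F$, and the
choice $F=1$ shows that $\sum_vC_{ab,v}=P(a,b)/P(c)$. Hence both $\Phi_{ab}$ and $\Phi'_{ab}$ have
the form
\begin{equation}\label{eq:Phiprime}
e^tF(t)\left[\frac{P(a,b)}{P(c)}+O(\omega)\right].
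\end{equation}
For small $\omega_0$, each $\Phi_{ab}$ increases strictly from $0$ to $\infty$.

\item \emph{Pair the states.} Place an \emph{event} on the edge $(a,b)$ at every $t$ for which
$\Phi_{ab}(t)$ is a positive integer. List the events by increasing $t$, breaking ties in any fixed
way. If an event on $(a,b)$ is the $i$th involving $a$ and the $j$th involving $b$, make the
assignment
\[
|a,i\rangle\longmapsto|b,j\rangle .
\]
This is a bijection from the pairs $(a,i)$ to the pairs $(b,j)$, and it uses only permitted
transitions.
\end{enumerate}

\subsection{Thermodynamic costs}

Give each event the weight $w=p_ae^{-x_i}$. Call an event a \emph{core} event if $t\leq t_*$.

\begin{lemma}\label{lem:match}
Every event has $x_i=t+O(1)$, $x_j=t+O(1)$ and $j\leq Bi$, for a constant integer $B\geq2$. For
$y=t_*+O(1)$ we have $\sum_{x_i\leq y}e^{-x_i}=Z_0+O(1)$. Moreover,
\begin{align}
\sum_{\text{\rm core events on }(a,b)}w&=P(a,b)Z_0+O(1),\label{eq:mass}\\
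\sum_{\text{\rm core events}}w\,(x_j-x_i)+Z_0\Delta S
&=\frac{V_r}{2}\int_0^{t_*}\frac{(F^{(r)})^2}{F}
 +O\Big(1+\int_0^{t_*}F\omega^{2r+1}\Big).\label{eq:heat}
\end{align}
\end{lemma}

\begin{proof}
At most $m$ edges meet a vertex. Counting the events on each, we find
\[
N_a(t)-m\leq i\leq N_a(t),\qquad N_b(t)-m\leq j\leq N_b(t).
\]
Since $i,j\geq1$, it follows that $t\geq x_1$, that $N_a\leq(m+1)i$, and that $N_b\leq(m+1)j$. Both
$N_a$ and $N_b$ are comparable to $e^tF(t)\geq e^t/2$. Thus $j\leq Bi$, and both $\ln(N_a/i)$ and
$\ln(N_b/j)$ are $O(e^{-t})$. Inverting $\ln N$, whose derivative is $1+O(\omega)$, and using
$X/F=O(\omega^r)$, we obtain
\[
x_i+s_a=t+O(e^{-t}),\qquad x_j+s_b=t+\frac{X(t)}{F(t)}+O(\omega^{r+1}+e^{-t}).
\]
Put $\sigma=(x_j+s_b)-(x_i+s_a)$. By (\ref{eq:X}),
\begin{equation}\label{eq:sigma}
w=P(c)e^{-t}+O(e^{-2t}),\qquad
\sigma=(-1)^{r+1}\delta_{c,r}\frac{F^{(r)}}{F}+O(\omega^{r+1}+e^{-t}).
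\end{equation}

The number of events on $(a,b)$ up to $t$ differs from $\Phi_{ab}(t)$ by less than one. Suppose
that $\phi$ and $\phi'$ are $O(1)$ for $t\geq\min(x_1,0)-1$. Integration by parts then gives
\begin{equation}\label{eq:sum}
\sum_{\text{core events on }(a,b)}e^{-t}\phi(t)=\int_0^{t_*}e^{-t}\phi(t)\,\Phi'_{ab}(t)\,dt+O(1).
\end{equation}
Taking $\phi=e^{-t}$, and using $F(t)\leq2e^{t/2}$ for $t\geq0$, shows that $\sum e^{-2t}=O(1)$.
For $\phi=1$, the integral is $\sum_vC_{ab,v}\int_0^{t_*}(F+F')(t-s_v)\,dt$. Each of these
integrals is $Z_0+O(1)$, because $F=O(1)$ within bounded distance of $0$ and of $t_*$. This proves
(\ref{eq:mass}). The same argument with $N$ in place of $\Phi_{ab}$ gives the claim about
$\sum e^{-x_i}$.

For (\ref{eq:heat}), let $\psi(\sigma)=\sigma-1+e^{-\sigma}$. Since $we^{-\sigma}=q_be^{-x_j}$,
\[
w\,(x_j-x_i)=w\,\psi(\sigma)+\left(w-q_be^{-x_j}\right)-w\,(s_b-s_a).
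\]
Sum this over the core. The core events at $b$ use an initial segment of the ladder ending at
energy $t_*+O(1)$. So $\sum q_be^{-x_j}$ is $Z_0+O(1)$, as is $\sum w$, and the middle term
contributes $O(1)$. By (\ref{eq:mass}) and (\ref{eq:dS}), the last term contributes
$-Z_0\Delta S+O(1)$. Finally, $\sigma$ is bounded and $3r\geq2r+1$, so (\ref{eq:sigma}) gives
\[
\psi(\sigma)=\tfrac12\delta_{c,r}^2\,(F^{(r)}/F)^2+O(\omega^{2r+1}+e^{-t}).
\]
Apply (\ref{eq:sum}) and (\ref{eq:Phiprime}) with $\phi=(F^{(r)}/F)^2$ and with
$\phi=\omega^{2r+1}$. Summing over the edges and islands gives (\ref{eq:heat}).
\end{proof}

The construction uses only the joint distribution $P(a,b)$, and for $r=1$ it needs no condition on
the moments. Every assertion of Lemma \ref{lem:match} except (\ref{eq:heat}) therefore holds for
any other fixed joint distribution that is positive on the same edges.

\subsection{A reservoir with a bounded number of levels}

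Call a probability density $f$ on $\mathbb R$ \emph{admissible} if it is positive on $(0,1)$ and
zero elsewhere, $f^{(r)}$ is Lipschitz, and for some $C$
\begin{equation}\label{eq:adm}
|f^{(k)}|\leq Cf^{\,1-k/(2r)}\qquad(1\leq k\leq r+1),
\end{equation}
with the convention $f^0=1$. Put $I_r(f)=\int_0^1(f^{(r)})^2/f$. The Appendix shows that the
infimum of $I_r$ over admissible densities is $J_r$. For $r=1$ it is attained by $2\sin^2(\pi u)$.

\begin{proposition}\label{prop:upper}
Fix an admissible $f$. Let $0<\eps<1$ and $H=1+\log^*(1/\eps)$. There is a constant integer
$B\geq2$ such that, for all large $\ell$, some implementation has error at most $\eps$, reservoir
dimension $O(B^He^\ell)$, and
\begin{equation}\label{eq:upper}
\Sigma\leq\left[\tfrac12V_rI_r(f)+o(1)\right]\ell^{-2r},
\end{equation}
uniformly in $\eps$. For $r=1$ and $f=2\sin^2(\pi u)$, the $o(1)$ is $O(\ell^{-1}\ln\ell)$. If
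every target has full rank, the same holds with $H=1$ and zero error.
\end{proposition}

\begin{proof}
\emph{The main levels.} For a small fixed $\kappa>0$, take
\[
F(x)=1+\kappa\,\ell^{2r}f(x/\ell),\qquad\omega=(\kappa/F)^{1/(2r)},\qquad t_*=\ell+s_* .
\]
Here $s_*$ is a constant larger than all the $s_a$ and $s_b$, including those of the finitely many
auxiliary distributions chosen below. By (\ref{eq:adm}),
\[
|F^{(k)}|\leq C\kappa^{k/(2r)}(\kappa\ell^{2r}f)^{1-k/(2r)}\leq C\omega^kF .
\]
The constant is independent of $\kappa$, and $\omega\leq\kappa^{1/(2r)}$, so (\ref{eq:hyp}) holds
when $\kappa$ is small. We have
\[
Z_0=\kappa\ell^{2r+1}+t_*,\qquad\int_0^{t_*}\frac{(F^{(r)})^2}{F}\leq\kappa\ell\,I_r(f),\qquad
\int_0^{t_*}F\omega^{2r+1}=\kappa\int_0^{t_*}\omega .
\]
The last integral is $o(\ell)$ by dominated convergence, since $f>0$ on $(0,1)$. For $r=1$ and the
sine profile, $\omega=O\big(1/(1+\min(x,\ell-x))\big)$ on $[0,\ell]$, and the integral is
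$O(\ln\ell)$.

Let $d_0=\lceil e^{t_*}\rceil$, and give the reservoir the energies $E_i=x_i$ for $i\leq d_0$.
Since $N_v(t_*)=e^{t_*-s_v}$ at every vertex, core events use only these levels. Also
$E_{d_0}=\ln d_0$.

\emph{Ending the ladder.} Take $B$ from Lemma \ref{lem:match}, large enough to serve the auxiliary
distributions too. Let $y_1=1$ and $y_{h+1}=e^{y_h}$, so that $y_H\geq1/\eps$. For $h=1,\ldots,H$,
add a layer of levels
\[
E_i=\ln\left(B^hd_0\,y_h^2\right),\qquad B^{h-1}d_0<i\leq B^hd_0 .
\]
Layer $h$ has total Boltzmann weight at most $y_h^{-2}$, so the partition function is $Z=Z_0+O(1)$.
Keep all the assignments with $i\leq B^{H-1}d_0$. They have $j\leq B^Hd_0$. Extend the vectors $a$,
and the vectors $b$, to orthonormal bases of the apparatus. Then extend the kept assignments to any
bijection between the two product bases. This defines a unitary.

Three kinds of initial state lie outside the core, and we bound their contributions to $ZQ$.
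\begin{enumerate}
\item Those with $i\leq d_0$ have total weight $O(1)$. They start at energy $t_*+O(1)$ and end at
energy at most $\ln(Bd_0)$, so they contribute at most $O(1)$.
\item Those in a layer $h<H$ end no higher than layer $h+1$. They contribute at most
$y_h^{-2}(\ln B+2y_h)$, which is summable over $h$.
\item Those in layer $H$ cannot raise the energy of the reservoir.
\end{enumerate}
With (\ref{eq:heat}), this shows that the unitary obeys (\ref{eq:upper}).

\emph{Correcting the transition probabilities.} Let $\widehat P(a,b)$ be the sum of $p_ae^{-E_i}/Z$
over those $i\leq B^Hd_0$ for which the $i$th event at $a$ lies on $(a,b)$. This is the actual
joint distribution of input and output, except for the fate of layer $H$. It lies in the affine
space $\mathcal A$ of arrays supported on the edges with row sums $p_a$. By (\ref{eq:mass}),
$\widehat P=P+O(1/Z)$. If $\mathcal A$ is a single point, no correction is needed.

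Otherwise, fix a simplex in $\mathcal A$ that has $P$ in its interior and whose vertices
$P^1,\ldots,P^M$ are positive on all edges. These are the auxiliary distributions. Run the
construction for each of them on the same reservoir. This gives unitaries with heat at most $O(1)$
and arrays $\widehat P^k=P^k+O(1/Z)$ in $\mathcal A$. For large $\ell$, the convex hull of the
$\widehat P^k$ contains a ball in $\mathcal A$ of fixed radius about $P$. With $\tau=C'/Z$ and $C'$
large, the point $P+(1-\tau)(P-\widehat P)/\tau$ lies in this ball. Hence
\[
P=(1-\tau)\widehat P+\tau\sum_ku_k\widehat P^k
\]
for some probability vector $(u_k)$.

Add to the reservoir a register whose canonical probabilities are the non-zero numbers among
$1-\tau,\tau u_1,\ldots,\tau u_M$. Let its level control which unitary is applied. The register
never changes level, so it absorbs no heat. The bound on the excess rises by
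$O(\tau)=O(\ell^{-2r-1})$, and the dimension by a factor of at most $M+1$.

For each input $a$, the output is now diagonal in the output basis. It agrees with
$P(a,b)/p_a=P(\beta|\alpha)\lambda_b$ except for the contribution of layer $H$. The error is
therefore at most $2y_H^{-2}/Z\leq\eps$.

If every target has full rank, each $a$ is joined to every vector of the output basis. The actual
joint distributions then lie in $\mathcal A$. Take $H=1$, and use them in place of $\widehat P$ and
$\widehat P^k$. They satisfy the same $O(1/Z)$ estimates, and the corrected process has no error.
\end{proof}

\subsection{A reservoir of non-interacting qubits}

Now $H_R$ must be a sum of $n$ single qubit terms. Identical qubits would have too coarse a
spectrum for our pairing. We use a vanishing fraction of the qubits to fill in the spectrum.

\begin{proposition}\label{prop:qubits}
Fix $K>r$. For large $n$ there is an implementation with $n$ non-interacting qubits, error at most
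$n^{-K}$, and $\Sigma\leq[\frac12r!\,V_r+o(1)](v_*n)^{-r}$. The reservoir depends only on $n$ and
$K$.
\end{proposition}

\begin{proof}
\emph{The reservoir.} Put $Z=n^{K+3}$. For each $h=0,\ldots,\lceil\log_2Z\rceil$, take
$\lceil\sqrt n\rceil$ qubits of gap $2^{-h}$. Give the remaining $n-o(n)$ qubits the gap $\xi_*$.
Shift the energies $E_1\leq\cdots\leq E_{2^n}$ so that the partition function is $Z$. The canonical
energy has variance $\ell^2=(v_*+o(1))n$, and its mean $\bar E=S(\gamma)-\ln Z$ is positive and of
order $n$. Write $u=(x-\bar E)/\ell$.

\emph{Counting levels.} Call a real polynomial \emph{small} if its degree is bounded and its
coefficients are $O(n^{-1/2})$. We claim that, uniformly in $x$,
\begin{equation}\label{eq:count}
\#\{i:E_i\leq x\}=e^x\left[F(x)+O(1)\right],\qquad
F(x)=1+\frac{Ze^{-u^2/2}}{\ell\sqrt{2\pi}}\left[1+R(u)\right],
\end{equation}
where $R$ is small and $\int(F-1)=Z$.

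This is an Edgeworth expansion. Let $\chi(\theta)$ be the characteristic function of $E-\bar E$. A
qubit with gap $\xi$ and excitation probability $p$ contributes a factor of squared modulus
$1-4p(1-p)\sin^2(\theta\xi/2)$. For $|\theta|\leq1$, the qubits of gap $\xi_*$ give
$|\chi|\leq e^{-c_1n\theta^2}$ with a constant $c_1>0$. For $1\leq|\theta|\leq Z$, some $h$ has
$2^{-h}|\theta|\in[\frac12,1]$, and those qubits give $|\chi|\leq e^{-c_2\sqrt n}$ with $c_2>0$. So
$\chi$ is smaller than any power of $n$ on $\ell^{-1}\ln n\leq|\theta|\leq Z$.

The gaps are bounded, so each derivative of $\ln\chi$ is $O(n)$ in a fixed neighbourhood of zero.
Expand $\ln\chi$, and then the exponential, to a sufficiently high fixed order. For
$|\ell\theta|\leq\ln n$ this gives
\[
\chi(\theta)=e^{-\ell^2\theta^2/2}\left[1+R_0(\mathrm i\ell\theta)+O(|\ell\theta|/Z)\right],
\]
where $R_0$ is small and has no terms of degree below three. Let $\varphi$ be the signed density
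with Fourier transform $e^{\mathrm i\theta\bar E-\ell^2\theta^2/2}[1+R_0(\mathrm i\ell\theta)]$. It
is a Gaussian density multiplied by one plus a small polynomial in $u$. Esseen's smoothing
inequality \cite{Feller} bounds the difference between the distribution functions of $E$ and of
$\varphi$ by
\[
\frac1\pi\int_{-Z}^{Z}
\frac{\big|\chi(\theta)-e^{-\ell^2\theta^2/2}[1+R_0(\mathrm i\ell\theta)]\big|}{|\theta|}\,d\theta
+\frac{24\sup|\varphi|}{\pi Z}=O(1/Z).
\]
Now $Z^{-1}e^{-x}\#\{i:E_i\leq x\}$ is the canonical mean of $e^{E-x}\mathbf 1_{E\leq x}$, a
function of $E$ with total variation $2$. It therefore equals
\[
\int_0^\infty e^{-y}\varphi(x-y)\,dy+O(1/Z)=\sum_{0\leq k<k_0}(-1)^k\varphi^{(k)}(x)+O(1/Z)
\]
for a large fixed $k_0$, by repeated integration by parts. This proves (\ref{eq:count}).

For $|u|\leq\ln n$, the polynomial $R$ and its derivatives are $o(1)$. For $|u|>\ln n$, the
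function $F-1$ and its derivatives are smaller than any power of $n$. So (\ref{eq:hyp}) holds with
the constant $\omega=\ell^{-1}\ln n$ and $t_*=2\bar E$, and $Z_0=Z+O(n)$. The monic Hermite
polynomial $\mathrm{He}_r$ has mean square $r!$ under the standard Gaussian. Hence
\begin{equation}\label{eq:gauss}
\int_0^{t_*}\frac{(F^{(r)})^2}{F}=[r!+o(1)]\,Z\ell^{-2r},\qquad
\int_0^{t_*}F\omega^{2r+1}=o(Z\ell^{-2r}).
\end{equation}

\emph{The unitary.} Form the ladder $x_i$ and its events for this $F$. Suppose that $F(x_i)$
exceeds a sufficiently large constant. Evaluating (\ref{eq:count}) at $x_i\pm A/F(x_i)$, for a
large constant $A$, shows that $i\leq2^n$ and $E_i=x_i+O(1/F(x_i))$. Keep the core events with
$F(t)\geq A'$, where the constant $A'$ is large enough for this to apply to both of their levels.
Extend their assignments to any bijection between the product bases.

Replacing $x_i,x_j$ by $E_i,E_j$ changes the term of a kept event in (\ref{eq:mass}) or
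(\ref{eq:heat}) by $O(e^{-t}/F(t))$. The whole term of a discarded core event obeys the same bound.
By (\ref{eq:sum}) with $\phi=1/F$, these changes add up to $O(t_*)=O(n)$.

The kept events on $(a,b)$ thus have true weight $P(a,b)Z+O(n)$. All other initial states have
total weight $O(n)$, and each changes the reservoir energy by $O(n)$. The error is $O(n/Z)$, which
is below $n^{-K}$ for large $n$. By (\ref{eq:heat}) and (\ref{eq:gauss}),
$\Sigma=[\frac12r!\,V_r+o(1)]\ell^{-2r}+O(n^2/Z)$, as required.
\end{proof}

\subsection{Optimum physical process}\label{ss:lower}

We now consider an arbitrary implementation with error at most $\eps\leq\frac12$. The unitary need
not be a permutation. Shift the reservoir energies so that the eigenvalues of $\gamma$ are
$\gamma_i=e^{-E_i}$. In particular, $E_i\geq0$. We read $\eps\ln(1/\eps)$ as zero when $\eps=0$.

Let $Q_c$ be the heat for the input $\rho_c$, and let $D$ denote relative entropy. Expanding the
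logarithms gives the standard identity \cite{ELV10,RW14}
\[
D_c:=D\big(U(\rho_c\otimes\gamma)U^\dagger\,\big\|\,\Lambda(\rho_c)\otimes\gamma\big)
=Q_c+S(\Lambda(\rho_c))-S(\rho_c).
\]
We have $\|\Lambda(\rho_c)-\rho'_c\|_1\leq\eps$. The ordered spectra of these two states therefore
differ by at most $\eps$ in $\ell^1$ norm, and by Fannes' inequality their entropies differ by
$O(\eps\ln(1/\eps))$ \cite{NC00}. Heat is linear in the input, so (\ref{eq:dS}) gives
\begin{equation}\label{eq:islands}
\Sigma=\sum_cP(c)D_c+O\big(\eps\ln(1/\eps)\big).
\end{equation}
It remains to bound each $D_c$ from below.

\begin{lemma}\label{lem:test}
Let $g$ be a Lipschitz function with $|g|,|g'|\leq\frac16$. Put
$z(x)=|g(x)|+2\sup_{|y-x|\leq1}|g'(y)|$ and
\[
\Gamma(E)=\sum_{b\in c}e^{-s_b}g(E+s_b)
-\sum_{a\in c}e^{-s_a}\left(g+\tfrac12z^2+z^3\right)(E+s_a).
\]
Then $|\Gamma|\leq1$ and $D_c\geq\sum_i\gamma_i\,\Gamma(E_i)-\eps/3$.
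\end{lemma}

\begin{proof}
The first claim follows from $z\leq\frac12$. For the second, recall
$\psi(\sigma)=\sigma-1+e^{-\sigma}$. We show that, for all real $x$ and $\sigma$,
\begin{equation}\label{eq:scalar}
e^{-\sigma}g(x+\sigma)-g(x)\leq\psi(\sigma)+\tfrac12z(x)^2+z(x)^3 .
\end{equation}
The ratio $\psi(\sigma)/(1+e^{-\sigma})$ increases as $\sigma$ moves away from zero in either
direction, and it exceeds $\frac16$ at $\sigma=\pm1$. This settles $|\sigma|\geq1$. For
$|\sigma|\leq1$ we have $|\sigma|e^{-\sigma}\leq2|e^{-\sigma}-1|$, so the left side is at most
$z(x)|e^{-\sigma}-1|$. For $|y|\leq\frac12$,
\[
\sup_\sigma\left[y(e^{-\sigma}-1)-\psi(\sigma)\right]=-y-\ln(1-y)\leq\tfrac12y^2+|y|^3 .
\]
Taking $y=\pm z(x)$ proves (\ref{eq:scalar}).

Multiply (\ref{eq:scalar}) by $\lambda=e^{-x}$, and put $\lambda'=e^{-x-\sigma}$:
\[
\lambda\ln\frac{\lambda}{\lambda'}-\lambda+\lambda'
\geq\lambda'g(-\ln\lambda')-\lambda\left(g+\tfrac12z^2+z^3\right)(-\ln\lambda).
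\]
By continuity this also holds when $\lambda=0$. Let $\lambda$ run over the eigenvalues of
$U(\rho_c\otimes\gamma)U^\dagger$, and $\lambda'$ over those of $\Lambda(\rho_c)\otimes\gamma$. As
in Klein's inequality, sum with weights equal to the squared overlaps of the eigenvectors. These
weights form a doubly stochastic matrix. They vanish when $\lambda'=0<\lambda$, because the support
of the first state lies in that of the second.

The left side sums to $D_c$. The right side sums to $\sum_i\gamma_i\Gamma(E_i)$, except that the
spectrum of $\Lambda(\rho_c)$ appears in place of that of $\rho'_c$. The function
$q\mapsto q\,g(E-\ln q)$ has Lipschitz constant at most $\frac13$, so exchanging the spectra costs
at most $\eps/3$.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $G\in C_c^\infty(\mathbb R)$. For every reservoir, every real $E_0$ and all large $\ell$,
\[
\Sigma\geq\frac{V_r}{2\ell^{2r}}\sum_i\gamma_i\,
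\big(2G^{(r)}-G^2\big)\Big(\frac{E_i-E_0}{\ell}\Big)
-O\big(\ell^{-2r-1}+\eps\ln(1/\eps)\big).
\]
\end{proposition}

\begin{proof}
In island $c$ take $g(x)=\delta_{c,r}\,\ell^{-r}G((x-E_0)/\ell)$. The moments below order $r$
agree, so the terms of $\Gamma(E)$ that are linear in $g$ add up to
$\delta_{c,r}g^{(r)}(E)+O(\ell^{-2r-1})$. Also $z(E+s_a)=|g(E)|+O(\ell^{-r-1})$. Hence, uniformly
in $E$,
\[
\Gamma(E)=\delta_{c,r}\,g^{(r)}(E)-\tfrac12g(E)^2+O(\ell^{-2r-1}).
\]
Apply Lemma \ref{lem:test} and (\ref{eq:islands}).
\end{proof}

For $r=1$, a more careful choice of $g$ controls the remainder.

\begin{proposition}\label{prop:rate}
If the reservoir has dimension at most $d$, and $L=\ln d$ is large, then
\[
\Sigma\geq\frac{2\pi^2V_1}{L^2}-O\Big(\frac{\ln L}{L^3}+\eps\ln(1/\eps)\Big).
\]
\end{proposition}

\begin{proof}
Since $D_c\geq0$, we need only treat an island with $\delta=\delta_{c,1}\neq0$. Let $A\geq1$ be a
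large constant, and let $0<\eta\leq1/(4A^2)$. Solve
\[
2G'=Y+AY^{3/2},\qquad Y=G^2+\eta,
\]
on the interval over which $G$ rises from $-1/(2A)$ to $1/(2A)$. Extend $G$ by constants outside
this interval. Inside it $A\sqrt Y\leq1$, and so
\begin{equation}\label{eq:ode}
0<G'\leq Y,\qquad|G''|\leq3Y^{3/2},\qquad|Y'|\leq Y .
\end{equation}
For fixed $A$, the length of the interval is
\[
\int_{-1/(2A)}^{1/(2A)}\frac{2\,dG}{Y(1+A\sqrt Y)}
\geq\int_{-1/(2A)}^{1/(2A)}\Big(\frac2Y-\frac{2A}{\sqrt Y}\Big)dG
=\frac{2\pi}{\sqrt\eta}-O\big(\ln(1/\eta)\big).
\]
Take $\eta=4\pi^2/(L+C_1\ln L)^2$, with $C_1$ large in terms of $A$. After a translation, the
interval then contains $[-1,\,L+4\ln L]$.

For large $A$, Lemma \ref{lem:test} applies to $g=\delta G$. For $0\leq E\leq L+3\ln L$, Taylor's
theorem and (\ref{eq:ode}) give
\[
\Gamma(E)=\delta^2\big(G'-\tfrac12G^2\big)+O(Y^{3/2})
=\tfrac12\delta^2\big(\eta+AY^{3/2}\big)+O(Y^{3/2}).
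\]
Here all functions are evaluated at $E$, and the implied constant is independent of $A$. We may
therefore fix $A$ so that $\Gamma(E)\geq\delta^2\eta/2$ on this range. The levels above it have
total probability at most $d\,e^{-L-3\ln L}=L^{-3}$. Thus
$D_c\geq\delta^2\eta/2-O(L^{-3}+\eps)$, and (\ref{eq:islands}) completes the proof.
\end{proof}

\section{Finite reservoir Landauer principle}\label{s:principle}

\subsection{Arbitrary reservoirs}

Let $\Sigma_{\min}(d,\eps)$ be the infimum of $\Sigma$ over implementations with reservoir
dimension at most $d$ and error at most $\eps$.

\begin{theorem}\label{thm:main}
Fix a transformation on a finite dimensional apparatus, and an integer $r\geq1$ with $V_k=0$ for
$1\leq k<r$. Let $L=\ln d\to\infty$, with $0<\eps\leq L^{-2r-1}$ and $\log^*(1/\eps)=o(L)$. Then
\[
\Sigma_{\min}(d,\eps)=\frac{J_rV_r+o(1)}{2L^{2r}} .
\]
For $r=1$, more precisely,
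\[
\Sigma_{\min}(d,\eps)=\frac{2\pi^2V_1}{L^2}+O\Big(\frac{\ln L+\log^*(1/\eps)}{L^3}\Big).
\]
If every target has full rank, both statements also hold for $\eps=0$, with the $\log^*$ term
omitted.
\end{theorem}

\begin{proof}
For the upper bounds, apply Proposition \ref{prop:upper} with $\ell=L-H\ln B-O(1)$, so that the
dimension is at most $d$ and $\ell\sim L$. Then take the infimum over $f$, using Lemma
\ref{lem:dual} of the Appendix. For $r=1$, use the sine profile.

For the lower bound, apply Proposition \ref{prop:lower} with $E_0=0$ and $\ell=L+\ln L$. The levels
with $E_i>\ell$ have total probability at most $1/L$. The sum over $i$ is therefore at least
$\min_{[0,1]}(2G^{(r)}-G^2)-O(1/L)$. Also $\eps\ln(1/\eps)=O(L^{-2r-1}\ln L)$. Let $d\to\infty$,
and then take the supremum over $G$. The sharper bound for $r=1$ is Proposition \ref{prop:rate}.
\end{proof}

\subsection{Non-interacting reservoirs}

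Let $\Sigma^{\rm ind}_{\min}(n,\eps)$ be the corresponding infimum over reservoirs of $n$
non-interacting qubits. The gaps and the joint unitary are arbitrary.

\begin{theorem}\label{thm:qubits}
For a transformation and an integer $r$ as in Theorem \ref{thm:main}, and any fixed $K>r$,
\[
\Sigma^{\rm ind}_{\min}(n,n^{-K})=\frac{r!\,V_r+o(1)}{2(v_*n)^r}\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:qubits}. For the lower bound, take any sequence of
implementations with $n\to\infty$. Apply Proposition \ref{prop:lower} with $\ell^2=v_*n$ and $E_0$
the mean energy. The remainder there is $o(n^{-r})$.

The variable $(E-E_0)/\ell$ is a sum of $n$ independent centred terms. Each has variance at most
$1/n$. Each has third absolute moment $O(n^{-3/2})$, uniformly in its gap, because $\xi^3/(1+e^\xi)$
is bounded for $\xi\geq0$. By Lyapunov's central limit theorem, every subsequence has a further
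subsequence on which this variable converges in distribution to a centred Gaussian. Its variance is
some $\tau^2\in[0,1]$.

Consider the monic polynomial $G(u)=\tau^r\mathrm{He}_r(u/\tau)$, read as $u^r$ if $\tau=0$. The
Gaussian mean of $2G^{(r)}-G^2$ is $2\,r!-r!\,\tau^{2r}\geq r!$. Cutting $G$ off smoothly at large
$|u|$ changes this mean by as little as we please, and gives a function to which Proposition
\ref{prop:lower} applies. Hence $\liminf2\ell^{2r}\Sigma\geq r!\,V_r$.
\end{proof}

In both theorems the $O(\eps)$ term of (\ref{eq:work}) is absorbed by the remainder. The same
formulae therefore give the excess work over (\ref{eq:glp}) and the excess heat over $-\Delta S$.

\section{Special cases}\label{s:cases}

In the examples below, every logical state is a pure state.

\subsection{Dependence on the logical operation}

For an operation with one island, $V_1=(\Delta S)^2$. If the entropy decreases, Theorem
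\ref{thm:main} exceeds (\ref{eq:rw}) asymptotically by a factor $\pi^2$. The theorem applies
equally when the entropy increases.

With several islands the excess can be larger. The AND gate on equiprobable inputs has one island
of probability $\frac34$ that loses entropy $\ln3$, and one that loses none. So
$V_1=\frac34(\ln3)^2=\frac43(\Delta S)^2$. Computing AND costs asymptotically one third more excess
work than discarding the input and drawing an output from the same distribution.

For a stronger contrast, take logical states $0,1,2$ with probabilities
$\frac14,\frac14,\frac12$. Send $0$ and $1$ to $2$, and send $2$ to $0$ or $1$ with equal
probability. Then $\rho_F=\rho_I$, so no bound that depends only on these two ensembles can give a
positive excess. Yet the two islands change their entropies by $\mp\ln2$, and $V_1=(\ln2)^2$. The
leading excess is the same as for the reset of a bit.

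\subsection{Transformations of higher order}

Replace a uniform input on four states by an independent output with probabilities
$(\frac12,\frac18,\frac18,\frac18,\frac18)$, on an apparatus with $m=5$. There is one island, and
both entropies are $2\ln2$. The second moments are $4(\ln2)^2$ and $5(\ln2)^2$, so the order is two
and $V_2=\frac14(\ln2)^4$. With at most $2^n$ levels the least excess is asymptotic to
$J_2/(8n^4)$, even with zero error. With $n$ non-interacting qubits and error $n^{-3}$, it is
asymptotic to $(\ln2)^4/(4v_*^2n^2)\approx0.299/n^2$.

Every finite order $r$ occurs. Consider the map
\[
(p_0,\ldots,p_r)\longmapsto\Big(\sum_ip_i(-\ln p_i)^k\Big)_{k=0,\ldots,r}.
\]
With $s_i=-\ln p_i$, its Jacobian has entries $s_i^k-ks_i^{k-1}$. These are monic polynomials of
degree $k$, so the determinant is a Vandermonde determinant. The map is therefore locally
invertible at any probability vector $p$ with distinct positive entries. Some nearby probability
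vector $q$ has the same moments below order $r$ and a different $r$th moment. Replacing $p$ by an
independent sample of $q$ is a transformation of order $r$.

If the order is infinite, Theorem \ref{thm:main} applies with every $r$. Then $\Sigma_{\min}(d,1/d)$
tends to zero faster than any power of $\ln d$.

\subsection{Reset to zero}

Let $m=2$, with two equiprobable inputs that must both be sent to $|0\rangle$. Here
$V_1=(\ln2)^2$. For any fixed $K>1$, Theorem \ref{thm:qubits} gives
\[
\Sigma^{\rm ind}_{\min}(n,n^{-K})\sim\frac{(\ln2)^2}{2v_*n}\approx\frac{0.547}{n}.
\]
This lies strictly between the values $1/(3n)$ and $\pi^2/(8n)$ quoted in the Introduction.

For arbitrary reservoirs, we can follow the excess beyond the range of errors in Theorem
\ref{thm:main}.

\begin{theorem}\label{thm:reset}
For the reset of an unbiased two-level bit, suppose that $0<\eps\leq n^{-3}$ and
$n-\log^*(1/\eps)\to\infty$. Then
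\[
\Sigma_{\min}(2^n,\eps)=\frac{2\pi^2+o(1)}{\left[n-\log^*(1/\eps)\right]^2}.
\]
\end{theorem}

\begin{proof}
Write $n'=n-\log^*(1/\eps)$. In Section \ref{ss:generic}, both edges have
$\Phi_{ab}(t)=N(t-\ln2)$. Their events occur in pairs, so $j\in\{2i-1,2i\}$. The space $\mathcal A$
is a single point, so we may take $B=2$ in Proposition \ref{prop:upper}. The choice
$\ell=n'\ln2-O(1)$ gives the upper bound.

For the lower bound we may assume $\Sigma\leq\frac12$. By (\ref{eq:islands}) and the monotonicity
of relative entropy, $D(\gamma'\|\gamma)\leq1$ for large $n$. Order the levels by increasing
energy. Let $\tau_h$ and $\tau'_h$ be the probabilities of the levels $i>2^{n-h}$ in $\gamma$ and
in $\gamma'$.

Let $0\leq h<n$. The outcome that the apparatus is in $|0\rangle$ and $i\leq2^{n-h}$ corresponds to
a projector of rank at most $2^{n-h}$. Its final probability is at most the sum of the $2^{n-h}$
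largest eigenvalues of $\rho_I\otimes\gamma$, which is $1-\tau_{h+1}$. The apparatus ends in
$|1\rangle$ with probability at most $\eps$. Hence $\tau'_h\geq\tau_{h+1}-\eps$.

Measuring whether $i>2^{n-h}$ cannot increase relative entropy, so
$1\geq\tau'_h\ln(1/\tau_h)-\ln2$. If $\tau_h=0$, there are no such levels and $\tau'_h=0$. In either
case,
\[
\tau_{h+1}\leq\eps+\frac{2}{\ln(1/\tau_h)},\qquad\tau_0=0 .
\]
Put $A_1=1/\eps$ and $A_{h+1}=\ln A_h$. Then $\tau_1\leq1/A_1$. If $\tau_h\leq5/A_h$ and
$A_h\geq25$, then $\ln(1/\tau_h)\geq A_{h+1}/2$, and so $\tau_{h+1}\leq5/A_{h+1}$.

Let $k=\min\{\log^*(1/\eps),\lfloor\sqrt{n'}\rfloor\}$, which tends to infinity, and take
$h=\log^*(1/\eps)-k+1$. Then $\log^*A_h=k$, so $A_h\to\infty$. The induction applies up to this
$h$, and gives $\tau_h\to0$. Also $n-h\sim n'$.

Set $\ell=(n-h)\ln2+\ln n'$. The levels with $-\ln\gamma_i>\ell$ have total probability at most
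$\tau_h+1/n'=o(1)$, and $\eps\ln(1/\eps)=o(\ell^{-2})$. Apply Proposition \ref{prop:lower} with
$r=1$ and $E_0=0$, and take the supremum over $G$ after the limit. This gives
$\Sigma\geq[J_1-o(1)](\ln2)^2/(2\ell^2)$, which is the claim.
\end{proof}

To leading order, each further exponential in $1/\eps$ uses up one reservoir qubit. In particular,
the condition $\log^*(1/\eps)=o(L)$ cannot be removed from Theorem \ref{thm:main}.

\section{Conclusions}

Maroney's principle \cite{Mar09} fixes the cost of a logical transformation from its initial and
final ensembles alone. The leading correction for a finite reservoir needs more information. It is
set by the first surprisal moment that changes within some island of the operation. The permitted
class of reservoirs enters through a single factor, $J_r/(\ln d)^{2r}$ or $r!/(v_*n)^r$. At every
finite order, interactions among the reservoir qubits double the exponent of convergence.

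The closest earlier results are those of Reeb and Wolf \cite{RW14} and of Lipka-Bartosik and
Perarnau-Llobet \cite{LP24}. The combination of exponential degeneracy with a sine squared profile,
and the resulting value $2\pi^2/n^2$ for one reset, are due to \cite{LP24}. That value is the
simplest case of our upper bound. For constant $F$, our ladder has the harmonic spectrum used for
embezzling by van Dam and Hayden \cite{vDH03}. Corrections of the form $(\Delta S)^2/(2C)$, with $C$
the heat capacity of the reservoir, go back to \cite{RW14} and to Richens, Alhambra and Masanes
\cite{RAM18}. They anticipate the case of Theorem \ref{thm:qubits} with one island and $r=1$. Boes,
Ng and Wilming \cite{BNW22} used the variance of the surprisal to bound entropy production and the
size of catalysts, which anticipates the role of the second moment. Islands, and the splitting of
entropy production among them, come from \cite{WK20}.

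The new elements here are the matching bounds at every finite order, the construction that realises
an arbitrary transition table at that cost, and the trade-off of Theorem \ref{thm:reset}.

Our theorems are asymptotic statements about a fixed apparatus. They do not replace (\ref{eq:rw})
when the apparatus grows with the reservoir. As in \cite{RW14,LP24}, we have placed no limit on the
duration or complexity of the unitary. We have not evaluated $J_r$ in closed form for $r\geq2$, nor
found the exact rate for transformations of infinite order.

\appendix
\section{The constants $J_r$}

The functional $I_r$ is a higher order Fisher information; see \cite{Bob24}. For $r=1$, its
variational description and its minimum on an interval are classical \cite{Hub81,UK95}. We need the
following form.

\begin{lemma}\label{lem:dual}
For each $r\geq1$, the constant $J_r$ of (\ref{eq:constants}) is the infimum of $I_r(f)$ over
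admissible $f$, and $0<J_r<\infty$. Moreover $J_1=4\pi^2$, attained by $f=2\sin^2(\pi u)$.
\end{lemma}

\begin{proof}
For admissible $f$ and $G\in C_c^\infty(\mathbb R)$,
\[
\int f\,\big(2G^{(r)}-G^2\big)=\int\big(2(-1)^rf^{(r)}G-fG^2\big)\leq I_r(f),
\]
so $J_r\leq I_r(f)$. This is finite by (\ref{eq:adm}). The density $f_1$ proportional to
$u^{2r}(1-u)^{2r}$ on $[0,1]$ is admissible, so $J_r<\infty$. Taking $G=r!\,u^r$ near $[0,1]$ gives
$J_r\geq(r!)^2$.

For the converse, consider $\int(2G^{(r)}-G^2)\,d\nu$, where $\nu$ is a probability measure on
$[0,1]$. It is affine and weakly continuous in $\nu$, which ranges over a compact convex set. It is
concave in $G$ and continuous in the $C^r$ norm. Under these conditions, Sion's minimax theorem
\cite{Sio58} allows the minimum over $\nu$ and the supremum over $G$ to be exchanged. So some $\nu$
satisfies
\begin{equation}\label{eq:nu}
\int\big(2G^{(r)}-G^2\big)\,d\nu\leq J_r\qquad\text{for all }G\in C_c^\infty(\mathbb R).
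\end{equation}

Let $\zeta\geq0$ be smooth and supported in $[-\tau,\tau]$, with $\int\zeta^{2r}=1$. Put
$f_0=\nu*\zeta^{2r}$. Property (\ref{eq:nu}) is preserved by translations and averages, so it holds
for $f_0$. For $k\leq r+1\leq2r$ we have $|(\zeta^{2r})^{(k)}|\leq C\zeta^{2r-k}$, and Jensen's
inequality then gives (\ref{eq:adm}) for $f_0$. Inserting $G=(-1)^rf_0^{(r)}/(f_0+\eta)$, with
$\eta>0$, gives
\[
J_r\geq\int\Big[\frac{2(f_0^{(r)})^2}{f_0+\eta}-\frac{f_0\,(f_0^{(r)})^2}{(f_0+\eta)^2}\Big]
\geq\int\frac{(f_0^{(r)})^2}{f_0+\eta}.
\]
Letting $\eta\to0$ shows that $\int_{f_0>0}(f_0^{(r)})^2/f_0\leq J_r$. Rescaling $[-\tau,1+\tau]$
to $[0,1]$ multiplies this integral by $(1+2\tau)^{2r}$. Mix the rescaled density with $f_1$, giving
$f_1$ the weight $\tau$. The mixture is admissible, and by convexity its value of $I_r$ is at most
$(1+2\tau)^{2r}J_r+\tau I_r(f_1)$. Now let $\tau\to0$.

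For $r=1$, the density $2\sin^2(\pi u)$ is admissible and has $I_1=4\pi^2$. For $0<\theta<\pi$, take
$G=2\theta\tan[\theta(u-\frac12)]$ near $[0,1]$. Then $2G'-G^2=4\theta^2$ on $[0,1]$, and letting
$\theta\to\pi$ gives $J_1=4\pi^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Lan61} R. Landauer, IBM J. Res. Dev. \textbf{5}, 183 (1961).
\bibitem{Mar09} O. J. E. Maroney, \emph{Generalising Landauer's principle}, Phys. Rev. E
\textbf{79}, 031105 (2009), arXiv:quant-ph/0702094.
\bibitem{RW14} D. Reeb and M. M. Wolf, \emph{An improved Landauer principle with finite-size
corrections}, New J. Phys. \textbf{16}, 103011 (2014), arXiv:1306.4352.
\bibitem{LP24} P. Lipka-Bartosik and M. Perarnau-Llobet, \emph{Minimizing dissipation via
interacting environments: quadratic convergence to Landauer bound}, arXiv:2411.00944.
\bibitem{Tar24} P. Taranto, P. Lipka-Bartosik, N. A. Rodr\'iguez-Briones, M. Perarnau-Llobet,
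N. Friis, M. Huber and P. Bakhshinezhad, arXiv:2404.06649.
\bibitem{WK20} D. H. Wolpert and A. Kolchinsky, \emph{Thermodynamics of computing with circuits},
New J. Phys. \textbf{22}, 063047 (2020), arXiv:1806.04103.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed. (Wiley, 1971), Sec.~XVI.3.
\bibitem{ELV10} M. Esposito, K. Lindenberg and C. Van den Broeck, New J. Phys. \textbf{12}, 013013
(2010).
\bibitem{NC00} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and Quantum Information}
(Cambridge University Press, 2000), Sec.~11.3.
\bibitem{vDH03} W. van Dam and P. Hayden, Phys. Rev. A \textbf{67}, 060302 (2003).
\bibitem{RAM18} J. G. Richens, \'A. M. Alhambra and L. Masanes, Phys. Rev. E \textbf{97}, 062132
(2018).
\bibitem{BNW22} P. Boes, N. H. Y. Ng and H. Wilming, PRX Quantum \textbf{3}, 010325 (2022).
\bibitem{Bob24} S. G. Bobkov, \emph{Fisher-type information involving higher order derivatives},
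arXiv:2412.10200.
\bibitem{Hub81} P. J. Huber, \emph{Robust Statistics} (Wiley, 1981).
\bibitem{UK95} E. Uhrmann-Klingen, \emph{Minimal Fisher information distributions with
compact-supports}, Sankhy\=a A \textbf{57}, 360 (1995).
\bibitem{Sio58} M. Sion, Pacific J. Math. \textbf{8}, 171 (1958).
\end{thebibliography}
\end{document}
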